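# A Short Proof of the NUQSGD Variance Bound, with Sharp Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** NUQSGD (Ramezani-Kebrya et al., 2021) compresses a stochastic gradient by rounding its normalized coordinates at random to zero or to powers of two. Its convergence guarantees rest on one theorem, a bound on the variance of this rounding. We prove a stronger bound in a few lines, by applying the AM–GM inequality once to each coordinate. The resulting constant is exact in high dimension and asymptotically sharp in the remaining regime. The published statement turns out to be false in a narrow range of dimensions, because of a misplaced threshold. We determine that range exactly, correct the bound there, and prove the statement as printed everywhere else. We also give short derivations of the code-length and convergence guarantees.

## 1. Introduction

In data-parallel training, processors exchange gradients at every step, and this exchange can cost more than computing the gradients. Unbiased quantization shortens the messages at the price of extra noise. Standard analyses of stochastic gradient descent (SGD) see this noise only through its variance, so the central task in analysing a quantizer is to bound that variance.

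Ramezani-Kebrya et al. (2021) carry out this task for the quantizer $Q_s$ on $\mathbb R^d$ with levels $0,2^{-s},\dots,1/2,1$. Throughout, logarithms are to base two, and
$$a=2^{-s},\qquad \delta=2^{-s}\sqrt d .$$
Their main result (Theorem 4 of the journal version) states that $Q_s$ is unbiased and that
$$
\mathbb E\|Q_s(\mathbf v)-\mathbf v\|^2\le\epsilon_Q\|\mathbf v\|^2,\qquad
\epsilon_Q=\begin{cases}1/8+\delta^2/4,& d<2^{2s+1},\\ \delta-7/8,& d\ge 2^{2s+1}.\end{cases}\tag{1}
$$
It also states that, for $\delta\ge1$, the constant may be replaced by
$$
\hat\epsilon_Q=\min\big\{(\delta^2-1)/4,\ \sqrt{\delta^2-1}\big\}+O(s).\tag{2}
$$

The published proof of (1) separates the coordinates below $a$ from the rest. It majorizes the variance of each small coordinate by a fractional power, finds the best coefficient by calculus, applies Hölder's inequality, and then optimizes the exponent. The proof of (2) is a second argument, which counts the coordinates between each pair of levels.

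Both arguments can be avoided. The squares of the normalized coordinates sum to one. Hence, if the second moment of a rounded coordinate $r$ is at most $cr^2$ plus a constant, the sum over coordinates can be read off at once. AM–GM gives such a bound on all of $[0,1]$.

### 1.1 Summary of Contributions

- We prove the variance bound with constant $1/8+2\delta^2/9$ for $\delta\le9/4$ and $\delta-1$ for $\delta\ge9/4$ (Theorem 3). The proof is one chain of inequalities followed by a sum, and it uses no auxiliary lemma.
- We deduce (2) with $3/8$ in place of $O(s)$. We prove (1) for every pair $(s,d)$ for which it is true, and give counterexamples for all other pairs (Corollary 4 and Theorem 10).
- We derive the code-length bound in explicit form, and then the convergence guarantee (Theorems 5 and 6).
- We extend the proof to arbitrary levels and norms, and show that the constants for $Q_s$ are sharp (Theorems 7 and 9).

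### 1.2 Related Work

Alistarh et al. (2017) introduced QSGD, which uses uniformly spaced levels. The plan of combining a variance bound with an Elias code is theirs, as is the use of concavity to bound the cost of encoding positions.

Horváth et al. (2019) showed that unbiased rounding to powers of two has relative variance at most $1/8$. For $Q_s$ they obtain the constant $1/8+\min\{\delta,\delta^2\}$, which is too large to give (1).

Faghri et al. (2020) treat arbitrary levels, with a bound that retains an optimization over an auxiliary parameter. Ramezani-Kebrya et al. (2023, Theorem 1) give a closed form, which Nguyen et al. (2025) extend to layer-wise quantization. For $Q_s$, that closed form is (1) with threshold $2^{2s+2}$ instead of $2^{2s+1}$. It is the closest earlier result to ours. We are not aware of an earlier source for the sharp constants or for the counterexamples.

The ingredients of our proof are classical. Taking the expectation of $(h-l)(h-u)$ is the device behind the inequality of Bhatia and Davis (2000). Combining a chord bound with AM–GM is a standard route to Kantorovich's inequality; see Newman (1960) for a version with a free parameter. Error bounds with a relative and an absolute term also appear in distributed optimization, for example in Michelusi et al. (2021). Our contribution is the observation that one AM–GM parameter, shared by all intervals including the one at zero, proves the whole theorem.

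## 2. Preliminaries: Data-parallel SGD and Convergence

This section is needed only for Theorem 6. Let $\|\cdot\|$ be the Euclidean norm and let $\Omega\subset\mathbb R^d$ be compact and convex. Let $f:\Omega\to\mathbb R$ be convex and **$\beta$-smooth**, meaning that $\nabla f$ is $\beta$-Lipschitz. Fix $\mathbf w_0\in\Omega$ and put $R=\max_{\mathbf w\in\Omega}\|\mathbf w-\mathbf w_0\|$.

A stochastic gradient is a random vector $g(\mathbf w)$ with mean $\nabla f(\mathbf w)$. It has **second-moment bound** $B$ if $\mathbb E\|g(\mathbf w)\|^2\le B$ on $\Omega$. It has **variance bound** $\sigma^2$ if $\mathbb E\|g(\mathbf w)-\nabla f(\mathbf w)\|^2\le\sigma^2$ on $\Omega$. Projected SGD iterates $\mathbf w_{t+1}=\mathbf P_\Omega(\mathbf w_t-\alpha g(\mathbf w_t))$ with fresh randomness at each step, where $\mathbf P_\Omega$ is the Euclidean projection.

**Theorem 1 (Bubeck, 2015, Theorem 6.3, Euclidean case).** *With variance bound $\sigma^2$ and step size $\alpha=1/(\beta+\sigma\sqrt T/R)$, the average $\bar{\mathbf w}_T=\frac1T\sum_{t=1}^T\mathbf w_t$ satisfies*
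$$\mathbb E f(\bar{\mathbf w}_T)-\min_\Omega f\le \frac{R\sigma}{\sqrt T}+\frac{\beta R^2}{2T}.$$

In data-parallel SGD, $K$ processors draw independent stochastic gradients, and the update uses their average. In NUQSGD, each processor first applies an independent copy of the quantizer defined next.

## 3. Nonuniform Quantization

Fix an integer $s\ge1$. The levels are $0,a,2a,4a,\dots,1$. A **bin** is an interval $[l,u]$ between consecutive levels. Thus every bin is either $[0,a]$ or of the form $[l,2l]$.

**Definition 2.** For $\mathbf v\in\mathbb R^d\setminus\{\mathbf 0\}$, put $r_i=|v_i|/\|\mathbf v\|$ and let $[l,u]$ be a bin containing $r_i$. Independently for each $i$, let $h_i=u$ with probability $(r_i-l)/(u-l)$, and let $h_i=l$ otherwise. Define
$$Q_s(\mathbf v)_i=\|\mathbf v\|\operatorname{sign}(v_i)\,h_i,\qquad Q_s(\mathbf 0)=\mathbf 0 .$$

By construction, $\mathbb Eh_i=r_i$ and $\sum_i r_i^2=1$. Appendix A recalls the binary encoding $\mathrm{ENCODE}(\mathbf v)$ of $Q_s(\mathbf v)$. All bounds below are trivial for $\mathbf v=\mathbf 0$, so the proofs assume $\mathbf v\ne\mathbf 0$.

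## 4. Theoretical Guarantees

We begin with the variance, and then turn to code length and convergence. The proofs of Theorems 5, 9 and 10 are in Appendices B, C and D.

**Theorem 3 (Variance bound).** *For all $s,d\ge1$ and $\mathbf v\in\mathbb R^d$, we have $\mathbb EQ_s(\mathbf v)=\mathbf v$ and*
$$
\mathbb E\|Q_s(\mathbf v)-\mathbf v\|^2\le\epsilon_*\|\mathbf v\|^2,\qquad
\epsilon_*=\begin{cases}1/8+2\delta^2/9,&\delta\le9/4,\\ \delta-1,&\delta\ge9/4.\end{cases}
$$

**Proof.** Unbiasedness follows from $\mathbb Eh_i=r_i$. Let $c\ge9/8$, and let $[l,u]$ be the bin of $r_i$. Since $(h_i-l)(h_i-u)=0$, AM–GM gives
$$
\mathbb Eh_i^2=(l+u)r_i-lu\ \le\ cr_i^2+\Big[\frac{(l+u)^2}{4c}-lu\Big]\ \le\ cr_i^2+\frac{a^2}{4c}.\tag{3}
$$
Indeed, the bracket equals $a^2/(4c)$ for the bin $[0,a]$, and it equals $l^2(9/(4c)-2)\le0$ for a bin $[l,2l]$. Summing over $i$,
$$
\frac{\mathbb E\|Q_s(\mathbf v)-\mathbf v\|^2}{\|\mathbf v\|^2}=\sum_i\big(\mathbb Eh_i^2-r_i^2\big)\le c-1+\frac{\delta^2}{4c}.
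$$
Take $c=\max\{9/8,\delta/2\}$. ∎

The published bounds now follow by comparing constants.

**Corollary 4 (The published bounds).**

1. *Bound (1) holds whenever $\delta\notin[\sqrt2,3/2)$. With threshold $2^{2s+2}$ in place of $2^{2s+1}$, it holds for all $s$ and $d$.*
2. *Bound (2) holds for all $\delta\ge1$, with $3/8$ in place of $O(s)$.*

**Proof.** We always have $\epsilon_*\le1/8+\delta^2/4$, because $2/9<1/4$ and $\delta-1\le\delta^2/4$. We also have $\epsilon_*\le\delta-7/8$ for $\delta\ge3/2$. This is clear for $\delta\ge9/4$, and for $3/2\le\delta\le9/4$ it follows from
$$\big(1/8+2\delta^2/9\big)-\big(\delta-7/8\big)=(2\delta-3)(\delta-3)/9.\tag{4}$$
The thresholds $2^{2s+1}$ and $2^{2s+2}$ correspond to $\delta=\sqrt2$ and $\delta=2$, which proves part 1.

For part 2, our first inequality reads $\epsilon_*\le(\delta^2-1)/4+3/8$. If the second entry of the minimum in (2) is strictly smaller than the first, then $\delta^2>17$, and so $\epsilon_*=\delta-1\le\sqrt{\delta^2-1}$. ∎

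Section 4.2 settles the window $\sqrt2\le\delta<3/2$, in most of which (1) is false. The error is small: by (4), we have $\epsilon_*-\epsilon_Q\le13/9-\sqrt2<0.031$ for all $s$ and $d$.

**Theorem 5 (Code-length bound).** *Let $\psi(x)=\log x+3\log(1+\log x)$ and $m=2^s\sqrt d$, and let $b$ be the number of bits used for the norm. For every real $n$ with $m\le n\le d/2$ and every $\mathbf v\in\mathbb R^d$,*
$$\mathbb E|\mathrm{ENCODE}(\mathbf v)|\le b+2m+n+n\,\psi(d/n).$$

Ramezani-Kebrya et al. (2021, Theorem 5) take $n=4^s+2^s\sqrt d$ and assume $n\le d/e$. In that case $2m\le2n-8$, so the expected length is at most
$$b-8+3n+n\,\psi(d/n)=b-8+3n+(1+o(1))\,n\log(d/n),\tag{5}$$
where $o(1)$ refers to $d/n\to\infty$. This implies their bound, which has $b-(1+o(1))$ in place of $b-8$ and one further nonnegative term.

**Theorem 6 (NUQSGD for smooth convex optimization).** *In the setting of Section 2, suppose that the stochastic gradients of each processor have second-moment bound $B$. Let $\hat B\ge(1+\epsilon_*)B$ and $\epsilon>0$. Run NUQSGD with*
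$$T\ge R^2\max\Big\{\frac{4\hat B}{K\epsilon^2},\frac\beta\epsilon\Big\},\qquad \alpha=\Big(\beta+\frac1R\sqrt{\hat BT/K}\Big)^{-1}.$$
*Then $\mathbb Ef(\bar{\mathbf w}_T)-\min_\Omega f\le\epsilon$. If $n=4^s+2^s\sqrt d\le d/2$, each message has expected length at most (5).*

**Proof.** Condition on the unquantized gradient and apply Theorem 3. This shows that each quantized gradient is unbiased and has second moment at most $\hat B$. By independence, the average of the $K$ quantized gradients has variance bound $\sigma^2=\hat B/K$. Each term in Theorem 1 is then at most $\epsilon/2$. The last claim follows from Theorem 5. ∎

Since $\epsilon_*<\epsilon_Q+0.031$, this gives the iteration complexity of Ramezani-Kebrya et al. (2021, Theorem 6) for all $s$ and $d$. Their printed step size has $\sqrt K$ where Theorem 1 calls for $1/\sqrt K$, and we have followed Theorem 1.

### 4.1 Worst-case Variance Analysis

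#### 4.1.1 Generally Spaced Levels

The proof of Theorem 3 uses only the smallest positive level and the largest ratio of consecutive positive levels. Consider any levels $0=\ell_0<\ell_1<\dots<\ell_{s+1}=1$ and any $1\le q\le\infty$. Let $Q$ be the quantizer of Definition 2 with these levels and with $\|\mathbf v\|_q$ in place of $\|\mathbf v\|$. Put
$$\rho=\max_{1\le j\le s}\frac{\ell_{j+1}}{\ell_j},\qquad \kappa=\frac{(1+\rho)^2}{4\rho},\qquad \Delta=\ell_1d^{1/\min\{q,2\}}.$$

**Theorem 7 (General levels).** *For every $c\ge\kappa$ and $\mathbf v\in\mathbb R^d$,*
$$\mathbb E\|Q(\mathbf v)-\mathbf v\|^2\le\Big(c-1+\frac{\Delta^2}{4c}\Big)\|\mathbf v\|^2.$$

**Proof.** Every bin with $l>0$ satisfies $(l+u)^2\le4\kappa\, lu$, so (3) holds with $\ell_1$ in place of $a$. Multiply by $\|\mathbf v\|_q^2$ and sum to get
$$\mathbb E\|Q(\mathbf v)\|^2\le c\|\mathbf v\|^2+\frac{d\,\ell_1^2\|\mathbf v\|_q^2}{4c}.$$
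Now use the norm comparison $\sqrt d\,\|\mathbf v\|_q\le d^{1/\min\{q,2\}}\|\mathbf v\|$ and subtract $\|\mathbf v\|^2$. ∎

The choice $c=\kappa-1+\max\{1,\Delta/2\}$ gives a constant of at most $\kappa-1+\Delta^2/4$ for $\Delta\le2$, and at most $\kappa+\Delta-2$ for $\Delta\ge2$. This recovers Theorem 1 of Ramezani-Kebrya et al. (2023).

#### 4.1.2 Exponentially Spaced Levels

We return to $Q_s$ and its best possible constant,
$$V(s,d)=\sup_{\mathbf v\ne\mathbf 0}\frac{\mathbb E\|Q_s(\mathbf v)-\mathbf v\|^2}{\|\mathbf v\|^2}.$$
A **pattern** is an arbitrary choice of a bin $[l_i,u_i]$ for each $i=1,\dots,d$. For a pattern, let $k$ be the number of indices with $l_i>0$, and let $L=\sum_il_i^2$.

**Lemma 8 (Exact worst case).** *We have*
$$1+V(s,d)=\max_{\text{patterns}}\Big(\sqrt{\delta^2-ka^2+9L}-2L\Big).$$

**Proof.** No level lies in the interior of a bin. Hence $(h_i-l)(h_i-u)\ge0$ for every bin $[l,u]$, with equality for the bin of $r_i$. Taking expectations and summing gives
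$$\sum_i\mathbb Eh_i^2=\max_{\text{patterns}}\big(\langle\mathbf l+\mathbf u,\mathbf r\rangle-\langle\mathbf l,\mathbf u\rangle\big).$$
For a fixed pattern, the maximum of $\langle\mathbf l+\mathbf u,\mathbf r\rangle$ over nonnegative unit vectors $\mathbf r$ is $\|\mathbf l+\mathbf u\|$. Finally, $\|\mathbf l+\mathbf u\|^2=(d-k)a^2+9L$ and $\langle\mathbf l,\mathbf u\rangle=2L$. ∎

**Theorem 9 (Lower bound).** *If $\delta\ge9/4$, then $V(s,d)=\epsilon_*$. If $\delta<9/4$ and $d\ge3s$, then*
$$\epsilon_*-(4s/3+4)\,4^{-s}\le V(s,d)\le\epsilon_*.$$

In the first case the all-ones vector is extremal. Ramezani-Kebrya et al. (2021, Theorem 7) use the same vector to prove a lower bound of order $\sqrt d$.

### 4.2 The Sharp Bound vs the Published Bound

The optimization in the published proof of (1) changes regime at $\delta=2$, whereas the statement changes formula at $\delta=\sqrt2$. The following example shows that the statement itself needs correction.

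Take $s=3$, $d=130$ and $\mathbf v=(12,6,3,3,1,\dots,1)$, so that $\|\mathbf v\|=18$. A coordinate $r$ in the bin $[l,u]$ has variance $(u-r)(r-l)$. The relative variance is therefore
$$\frac1{18}+\frac1{72}+\frac2{288}+126\cdot\frac5{1296}=\frac9{16}.$$
On the other hand, $\epsilon_Q=(\sqrt{130}-7)/8<9/16$, because $\sqrt{130}<11.5$.

**Theorem 10 (Exact range of the published bound).** *Bound (1), as printed, holds for all $\mathbf v\in\mathbb R^d$ except when*
$$2\cdot4^s\le d\le9\cdot4^{s-1}-4\qquad\text{or}\qquad(s,d)=(2,33).$$
*In each exceptional case it fails for some $\mathbf v$.*

## 5. Conclusions

The variance bound for NUQSGD follows from the single scalar estimate (3). The same estimate improves both published constants and extends to arbitrary levels and norms. It also gives the exact worst-case relative variance, $2^{-s}\sqrt d-1$, once $2^{-s}\sqrt d\ge9/4$. The threshold in the published statement needs correction, but the resulting iteration complexity is unaffected.

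## Appendix A. Encoding

We use the code and the accounting of Ramezani-Kebrya et al. (2021). In particular, the norm is treated as exact and costs $b$ bits, and message boundaries are not charged.

Let $i_1<\dots<i_M$ be the indices with $h_i\ne0$, and put $i_0=0$. After the norm, the message contains three items for each $t=1,\dots,M$:

- the gap $i_t-i_{t-1}$;
- one sign bit;
- the positive integer $j_t=1+\log(h_{i_t}/a)$.

Integers are written in the recursive code of Elias (1975). The length $\Lambda(N)$ of the codeword for $N$ satisfies
$$\Lambda(1)=1,\qquad \Lambda(N)=p+1+\Lambda(p)\quad\text{for }N\ge2,\ \ p=\lfloor\log N\rfloor.\tag{6}$$

## Appendix B. Proof of Theorem 5 (Code-length Bound)

**Codeword lengths.** We claim that, for all $N\ge1$,
$$\Lambda(N)\le2N-1\qquad\text{and}\qquad\Lambda(N)\le1+\psi(N).\tag{7}$$
Both hold for $N=1$. For $N\ge2$, induction and (6) give $\Lambda(N)\le3p\le2^{p+1}-1\le2N-1$, which is the first bound. The intermediate estimate $\Lambda(N)\le 3p$, together with $\Lambda(1)=1$, shows that $\Lambda(N)\le3\log(1+N)$ for all $N\ge1$. Applying this to $\Lambda(p)$ in (6) gives the second bound.

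**Signs and levels.** Let $Z=\sum_ih_i/a$. Unbiasedness and Cauchy–Schwarz give $\mathbb EZ=\sum_ir_i/a\le m$. By (7), the sign and level of the $t$-th nonzero coordinate together cost at most $2j_t\le2^{j_t}=2h_{i_t}/a$ bits. Their total expected cost is therefore at most $2m$.

**Gaps.** The function $\psi$ is increasing and concave on $[1,\infty)$, and the gaps sum to at most $d$. Bound $\psi$ by its tangent at $x=d/n\ge2$. By (7), the gaps then cost at most
$$M\big(1+\psi(x)-x\psi'(x)\big)+d\,\psi'(x)$$
bits. The coefficient of $M$ is positive, since
$$x\psi'(x)=\log e+\frac{3(\log e)^2}{1+\log x}<5\le1+\psi(x).$$
Moreover $M\le Z$, so $\mathbb EM\le m\le n$. Because $nx=d$, the expected cost of the gaps is at most $n(1+\psi(x))$. Adding the cost of the signs, the levels and the norm completes the proof. ∎

## Appendix C. Proof of Theorem 9 (Lower Bound)

Theorem 3 gives $V(s,d)\le\epsilon_*$. In Lemma 8, the pattern with $k=0$ gives $V(s,d)\ge\delta-1$. This settles the case $\delta\ge9/4$.

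Now let $\delta<9/4$ and $d\ge3s$. Put $L_*=9/16-\delta^2/9\in(0,1)$, and truncate its base-four expansion after $s$ digits:
$$L=\sum_{j=1}^sb_j4^{-j},\qquad b_j\in\{0,1,2,3\},\qquad 0\le L_*-L\le a^2.$$
For each $j$, assign $b_j$ coordinates to the bin $[2^{-j},2^{1-j}]$. Assign all other coordinates to $[0,a]$. This is possible because $k=\sum_jb_j\le3s\le d$.

The number $x=\sqrt{\delta^2-ka^2+9L}$ satisfies
$$81/16-(3s+9)a^2\le x^2\le81/16.$$
Hence $x\ge\frac49x^2\ge9/4-(4s/3+4)a^2$. Lemma 8 now gives
$$V(s,d)\ge x-2L_*-1\ge 1/8+2\delta^2/9-(4s/3+4)a^2.\qquad ∎$$

## Appendix D. Proof of Theorem 10 (Exact Range of the Published Bound)

By Corollary 4, it suffices to consider $\sqrt2\le\delta<3/2$. Equivalently, $d=9\cdot4^{s-1}-j$ with $1\le j\le4^{s-1}$. Put $\theta=3-2\delta$. Then $0<\theta<1/5$ and $\theta(6-\theta)=4ja^2$, so
$$\tfrac23\,ja^2<\theta<\tfrac7{10}\,ja^2.\tag{8}$$

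For a pattern, put $y=2L+1/8$. By Lemma 8, bound (1) fails exactly when some pattern satisfies $\sqrt{\delta^2-ka^2+9L}>\delta+y$. After squaring, this condition becomes
$$\theta y>(y-3/4)^2+ka^2.\tag{9}$$
For a pattern with one bin $[1/2,1]$ and all other bins $[0,a]$, we have $k=1$ and $y=5/8$, and (9) reads
$$\theta>1/40+8a^2/5.\tag{10}$$

**Cases in which (1) fails.** Suppose $j\ge4$, which forces $s\ge2$. Use the bins $[1/2,1]$ and $[1/4,1/2]$ once each, and $[0,a]$ for all other coordinates. Then $k=2$ and $y=3/4$. By (8), $\theta y>ja^2/2\ge2a^2$, so (9) holds.

If $(s,d)=(2,33)$, then (10) reads $3-\sqrt{33}/2>1/8$. This is equivalent to $529>528$.

**Cases in which (1) holds.** Suppose $j\le3$ and $(s,d)\ne(2,33)$. We show that no pattern satisfies (9).

- If $k\ge2$, completing the square and using (8) gives
$$\theta y-(y-3/4)^2\le\tfrac34\theta+\tfrac14\theta^2<\tfrac45\theta<2a^2\le ka^2.$$
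- If $k\le1$ and $L\le1/16$, then $y\le1/4$. Hence $\theta y<1/4\le(y-3/4)^2$.
- The only other possibility is $k=1$ and $L=1/4$, where (9) is (10). For $j\le2$, (8) gives $\theta<7a^2/5$, so (10) fails. For $j=3$, we must have $s\ge3$, because $j\le4^{s-1}$ and $(2,33)$ is excluded. Then $a^2\le1/64$, and $\theta<21a^2/10\le8a^2/5+1/128$, so (10) fails again. ∎
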